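\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\SPD}{\mathbb S_{++}}
\newcommand{\Sym}{\mathbb S}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fro}[1]{\left\lVert #1\right\rVert_F}
\newcommand{\dai}{d_{\mathrm{AI}}}
\newcommand{\ball}{\overline B_{\mathrm{AI}}}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\dd}{\mathrm d}

\title{SPD Compression from a First-Order Condition:\\
A Short Proof of Canonical Completion, Submetry, and Exact Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

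\begin{document}
\maketitle

\begin{abstract}
The compression \(P\mapsto A^\top PA\) records only part of a symmetric
positive definite (SPD) matrix. The information-compression theorem of
\citet{li2026} describes this map under the affine-invariant Riemannian metric
(AIRM). It gives the unique nearest completion of a visible target, the
submetry and split-Hadamard properties, the minimax center of a bounded fiber,
and an exact reduction of radial decision problems. We give a shorter proof of
the entire theorem. In suitable coordinates, the gradient \(2X^{-1}\log X\) of
the squared distance must annihilate every invisible vector at a nearest
completion \(X\). The kernel of this gradient is the fixed space of \(X\), and
that determines \(X\). Contraction and uniqueness follow together, without
estimating the length of a curve or comparing eigenvalues. One trace identity
then gives the horizontal geometry.
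\end{abstract}

\section{Introduction}
\label{sec:introduction}

A preconditioner is a positive definite form on gradients, and a batch of
gradients probes that form only on its span. If the columns of
\(A\in\R^{d\times m}\) are a basis of the span, the visible part of
\(P\in\SPD^d\) is \(\pi_A(P)=A^\top PA\). Prescribing a value
\(R\in\SPD^m\) leaves a choice of \(P\) in the fiber
\[
  \Fcal_A(R)=\{P\in\SPD^d:A^\top PA=R\}.
\]
Given a reference \(P_0\) with \(R_0=A^\top P_0A\),
\citet[Theorem~5.2]{li2026} shows that the point of this fiber nearest to
\(P_0\) is
\begin{equation}
  \Psi_{P_0,A}(R)=P_0+P_0AR_0^{-1}(R-R_0)R_0^{-1}A^\top P_0.
  \label{eq:completion}
\end{equation}
Li first proves that \(\pi_A\) contracts distances and then analyzes the case
of equality. We approach the problem from the other end:

\begin{quote}
What does stationarity alone say about a nearest point of the fiber?
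\end{quote}

It determines the point. After a change of basis, the task is to minimize
\(\tr[(\log X)^2]\) with the leading block \(X_{11}=S\) held fixed. The last
\(d-m\) rows and columns are free, so at a minimizer the corresponding columns
of the gradient vanish. Since \(x^{-1}\log x\) is zero only at \(x=1\),
\begin{equation}
  (X^{-1}\log X)e_j=0
  \quad\Longleftrightarrow\quad
  Xe_j=e_j
  \qquad (j>m).
  \label{eq:intro-kernel}
\end{equation}
Thus \(X=S\oplus I\). The minimum value is \(\tr[(\log S)^2]\), which is the
contraction inequality.

\paragraph{Contributions.}
The theorem and its terminology are Li's. This paper contributes a proof with
two working parts.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
  \item \emph{Metric statements from stationarity.} The equivalence
  \eqref{eq:intro-kernel} gives the completion, its uniqueness, and
  contraction in one step. Applied to a one-dimensional channel, the same
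  result identifies the minimax center. The argument also works unchanged for
  other spectral losses, including Gaussian relative entropy.
  \item \emph{Horizontal geometry from a trace identity.} The differential of
  the completion is the adjoint of the differential of the compression. This
  identifies the horizontal spaces and their leaves directly.
\end{enumerate}

\paragraph{Scope.}
We prove all five parts of the compression theorem, with no added hypothesis
and no appeal to any result of \citet{li2026}. That paper's separate theorems
on general submetries, moving channels, structured families, and statistical
recovery are not treated here.

\paragraph{Organization.}
Section~\ref{sec:related} reviews earlier arguments.
Section~\ref{sec:stationarity} states the normal form and the key lemma,
Section~\ref{sec:theorem} states the theorem, and
Section~\ref{sec:discussion} compares the proofs.
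Appendices~\ref{app:stationarity} and~\ref{app:theorem} contain the full
argument.

\section{Related Work}
\label{sec:related}

\paragraph{Compression through lengths of curves.}
The closest work is \citet[Appendix~C]{li2026}, which contains the only
earlier proof of the full theorem known to us. It bounds the differential of
\(\pi_A\) at every point by a block Frobenius identity and integrates along
curves. For uniqueness it compresses a minimizing geodesic and deduces
equality of initial speeds from equality of lengths. We replace these steps.
We keep Li's whitening of the reference, the use of two opposite fiber points
in the minimax problem, and the deduction of radial reduction from nearest
completion.

\paragraph{Compression through eigenvalues.}
The contraction inequality is older; see Corollary~4.18 in the arXiv version
of \citet{sra2016}. \citet{lim2019} compute the AIRM distance to the set
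\(\{X:X_{11}\preceq S\}\) by Cauchy interlacing, after essentially the change
of basis used below. \citet{liu2023} extend that result to other divergences.
Our proof uses neither interlacing nor the known contraction inequality.

\paragraph{First-order conditions in matrix completion.}
Setting a gradient to zero in the unspecified entries is a classical device.
It shows that the inverse of a maximum-determinant completion vanishes in
those entries \citep{dempster1972,grone1984}. We borrow this device, along
with the familiar gradient of the squared AIRM distance \citep{moakher2005}.
The observation added here is that entire columns are unspecified, so the
first-order condition is a statement about a kernel and can be solved by
inspection.

\paragraph{Spectral losses.}
\citet{spantini2015} show that one low-rank approximation of a posterior
covariance is optimal for a class of spectral losses whose scalar profiles
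have their only critical point at \(1\). Corollary~\ref{cor:spectral} uses a
variant of their class, with a different constraint set.

\section{Normal Form and Stationarity on a Fiber}
\label{sec:stationarity}

Write \(\Sym^n\) for the real symmetric \(n\times n\) matrices and \(\SPD^n\)
for the positive definite ones. The AIRM is
\[
  \langle H,K\rangle_P=\tr(P^{-1}HP^{-1}K),
  \qquad P\in\SPD^n,\quad H,K\in\Sym^n.
\]
We take only its basic description as known
\citep[Chapter~6]{bhatia2007}. It makes \(\SPD^n\) a Hadamard manifold on which
invertible congruences act by isometries. Its distance and geodesics are
\[
  \dai(P,Q)=\fro{\log(P^{-1/2}QP^{-1/2})},
  \qquad
  P\#_tQ=P^{1/2}(P^{-1/2}QP^{-1/2})^tP^{1/2}.
\]
Closed balls are denoted by \(\ball(P,r)\).

From now on, \(1\le m\le d\), the matrix \(A\in\R^{d\times m}\) has rank
\(m\), \(P_0\in\SPD^d\), and \(R_0=A^\top P_0A\). The leading \(m\times m\)
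block of a matrix \(X\) is \(X_{11}\), and \(e_1,\ldots,e_d\) is the standard
basis.

\begin{lemma}[Block normal form]
\label{lem:normal}
There is \(G\in GL(d)\) such that, in the isometric coordinates
\(X=G^\top PG\) and \(S=R_0^{-1/2}RR_0^{-1/2}\), the points \(P_0\) and
\(R_0\) are identity matrices and
\[
  \pi_A:X\mapsto X_{11},
  \qquad
  \Psi_{P_0,A}:S\mapsto S\oplus I_{d-m}.
\]
In particular, \(\Psi_{P_0,A}(R)\) is positive definite and lies in
\(\Fcal_A(R)\).
\end{lemma}

\begin{lemma}[Stationary completion]
\label{lem:key}
For every \(S\in\SPD^m\), the function \(F(X)=\dai(I,X)^2=\tr[(\log X)^2]\)
has exactly one minimizer on \(\{X\in\SPD^d:X_{11}=S\}\), namely
\(S\oplus I\).
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:stationarity}. For the second,
compactness provides a minimizer and \eqref{eq:intro-kernel} identifies it.

\begin{remark}[Absence of convexity]
The usual projection theorems do not cover Lemma~\ref{lem:key}. The fiber
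need not be geodesically convex: for \(0<c<1\), the matrices
\(\left(\begin{smallmatrix}1&\pm c\\ \pm c&1\end{smallmatrix}\right)\) have
leading entry \(1\), while their midpoint is \(\sqrt{1-c^2}\,I\). Nor need
\(F\) be convex along straight lines in the fiber, since \(\log^2x\) is
strictly concave for \(x>e\). Uniqueness holds because there is only one
stationary point.
\end{remark}

\section{The SPD Compression Theorem}
\label{sec:theorem}

The horizontal space \(\Hcal_P\) is the AIRM-orthogonal complement of
\(\ker D\pi_A(P)\). Following \citet{li2026}, we call a surjective Riemannian
submersion between Hadamard manifolds \emph{split-Hadamard} when its
horizontal spaces form an integrable distribution whose maximal leaves are
complete and totally geodesic.

\begin{theorem}[SPD information compression; Li]
\label{thm:main}
The following hold for every \(A\) and \(P_0\) as above.
\begin{enumerate}[label=(\Alph*),leftmargin=*]
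  \item \emph{Submetry.} For \(P,Q\in\SPD^d\) and \(r\ge0\),
  \[
    \dai(A^\top PA,A^\top QA)\le\dai(P,Q),
    \qquad
    \pi_A\bigl(\ball(P_0,r)\bigr)=\ball(R_0,r).
  \]

  \item \emph{Nearest completion.} For \(R\in\SPD^m\), the matrix
  \(\Psi_{P_0,A}(R)\) is the unique point of \(\Fcal_A(R)\) nearest to
  \(P_0\), and
  \begin{equation}
    \boxed{
    \min_{P\in\Fcal_A(R)}\dai(P_0,P)
    =\dai\bigl(P_0,\Psi_{P_0,A}(R)\bigr)
    =\dai(R_0,R).}
  \end{equation}

  \item \emph{Horizontal leaves.} The map \(\Psi_{P_0,A}\) embeds \(\SPD^m\)
  isometrically as a totally geodesic submanifold. The compression \(\pi_A\)
  is a split-Hadamard Riemannian submersion, and at every \(P\in\SPD^d\),
  \begin{equation}
    \bigl(D\pi_A(P)|_{\Hcal_P}\bigr)^{-1}=D\Psi_{P,A}(A^\top PA).
    \label{eq:lift}
  \end{equation}
  A geodesic of \(\SPD^m\) has exactly one horizontal lift from each point
  above its starting point.

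  \item \emph{Minimax center.} Suppose \(m<d\) and \(R\in\SPD^m\). Then
  \(\Fcal_A(R)\) has infinite diameter. For \(B\ge0\), put
  \(P_\star=\Psi_{P_0,A}(R)\) and
  \(\Fcal_A(R;B)=\Fcal_A(R)\cap\ball(P_\star,B)\). Then
  \[
    \inf_{Q\in\SPD^d}\ \sup_{P\in\Fcal_A(R;B)}\dai(Q,P)=B,
  \]
  and the infimum is attained exactly at \(Q=P_\star\).

  \item \emph{Radial reduction.} Take any family \(\mathcal A\) of pairs
  \((P_0,A)\), in which \(m\) may vary, any nondecreasing
  \(\rho:[0,\infty)\to(-\infty,+\infty]\), and any extended-real function
  \(\varphi(P_0,A,R)\). Then
  \begin{align*}
    &\inf_{\substack{(P_0,A)\in\mathcal A\\P\in\SPD^d}}
    \bigl\{\rho(\dai(P_0,P))+\varphi(P_0,A,A^\top PA)\bigr\}\\
    &\qquad=
    \inf_{\substack{(P_0,A)\in\mathcal A\\R\in\SPD^m}}
    \bigl\{\rho(\dai(A^\top P_0A,R))+\varphi(P_0,A,R)\bigr\}.
  \end{align*}
  Setting \(P=\Psi_{P_0,A}(R)\) turns a minimizer on the right into one on the
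  left. When \(\rho\) is strictly increasing where it is finite, each
  minimizer on the left with finite value satisfies
  \(P=\Psi_{P_0,A}(A^\top PA)\).
\end{enumerate}
\end{theorem}

If \(\varphi\) takes the value \(-\infty\) in (E), the sum
\((+\infty)+(-\infty)\) may be defined as either infinity, provided the same
choice is made on both sides.

The proof of Lemma~\ref{lem:key} uses little about \(\log^2x\), so it also
gives the following.

\begin{corollary}[Completion under spectral losses]
\label{cor:spectral}
Let \(f\in C^1(0,\infty)\) tend to \(+\infty\) at both \(0\) and \(\infty\),
and suppose \(f'(x)=0\) exactly when \(x=1\). Then \(\Psi_{P_0,A}(R)\) is the
only stationary point, and the unique minimizer, of
\[
  P\longmapsto\sum_{i=1}^d f\bigl(\lambda_i(P_0^{-1}P)\bigr)
  \qquad\text{on }\Fcal_A(R).
\]
\end{corollary}

The choice \(f(x)=\tfrac12(x-\log x-1)\) gives
\(D_{\mathrm{KL}}(N(0,P)\,\|\,N(0,P_0))\) and recovers
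\citet[Corollary~5.5]{li2026}. Replacing \(x\) by \(1/x\) gives the divergence
in the other order. Appendix~\ref{app:theorem} proves the theorem and the
corollary.

\section{Discussion}
\label{sec:discussion}

\paragraph{Comparison with the length argument.}
The original proof of (A) and (B) has three stages: an infinitesimal
inequality, its integration, and an equality analysis along a geodesic. Here
one first-order condition replaces all three. In (C), the identity
\eqref{eq:adjoint} replaces the minimization over tangent lifts and the
dimension count. Part (D) is about as long as before, but it follows from (A)
and (B) without uniqueness of metric midpoints. Part (E) is the same formal
deduction in both proofs. The Gaussian corollary no longer needs its own
Schur-complement calculation.

\paragraph{Comparison with interlacing.}
One could also adapt the method of \citet{lim2019} to Lemma~\ref{lem:key}.
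That route needs the interlacing theorem and separate matchings of the
eigenvalues above and below \(1\). Its equality case gives only the spectrum
of a minimizer, so a further step is needed to recover the matrix.
Stationarity gives the columns of the matrix directly.

\paragraph{Boundaries.}
The existence of a minimizer uses finite dimension. The kernel argument uses
the fact that whole columns are free. For a general pattern of prescribed
entries, stationarity gives only scattered zeros of \(X^{-1}\log X\), and the
argument yields no formula.

\section{Reproducibility and Ethics Statements}

\paragraph{Reproducibility.}
The appendices use the AIRM facts listed in Section~\ref{sec:stationarity},
the spectral theorem, elementary analysis, and the basic properties of leaves
of an integrable distribution. No step depends on numerical computation.

\paragraph{Ethics and broader impact.}
The work is mathematical and involves no data or experiments.

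\appendix

\section{Proofs for the Normal Form and Stationarity}
\label{app:stationarity}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
The columns of \(C=AR_0^{-1/2}\) are orthonormal for the inner product
\(u^\top P_0v\). Extend them to an orthonormal basis \(G=[C,N]\). Then
\(G^\top P_0G=I\), and
\((G^\top PG)_{11}=R_0^{-1/2}\pi_A(P)R_0^{-1/2}\). Formula
\eqref{eq:completion} reads
\(\Psi_{P_0,A}(R)=P_0+P_0C(S-I)C^\top P_0\). Since
\(G^\top P_0C=\left(\begin{smallmatrix}I_m\\0\end{smallmatrix}\right)\),
congruence by \(G\) sends this matrix to \(S\oplus I\).
\end{proof}

The next proof uses the standard rule
\begin{equation}
  \frac{\dd}{\dd t}\tr f(X+tH)=\tr\bigl(f'(X+tH)H\bigr)
  \label{eq:trace-derivative}
\end{equation}
for \(f\in C^1(0,\infty)\), \(X\in\SPD^d\), \(H\in\Sym^d\), and small \(|t|\).
For polynomials, it follows from cyclicity of the trace. For general \(f\),
choose polynomials with \(p_k\to f\) and \(p_k'\to f'\) uniformly on a compact
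interval containing the spectra of the \(X+tH\). The functions
\(\tr p_k(X+tH)\) and their derivatives then converge uniformly in \(t\), which
proves the rule.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
If \(F(X)\le c^2\) with \(c\ge0\), then \(e^{-c}I\preceq X\preceq e^cI\).
Hence the continuous function \(F\) has compact sublevel sets, and it attains
a minimum on the nonempty closed subset \(\{X_{11}=S\}\) of \(\SPD^d\). Let
\(X\) be any minimizer.

For \(j>m\) and \(v\in\R^d\), the matrix \(H=ve_j^\top+e_jv^\top\) has
\(H_{11}=0\), so \(X+tH\) is feasible for small \(|t|\). By
\eqref{eq:trace-derivative},
\[
  0=\frac{\dd}{\dd t}\Big|_{t=0}F(X+tH)=4\,v^\top(X^{-1}\log X)e_j.
\]
As \(v\) is arbitrary, \((\log X)e_j=0\). The spectral theorem gives
\(\ker\log X=\ker(X-I)\), so \(Xe_j=e_j\) for all \(j>m\). Since \(X\) is
symmetric and \(X_{11}=S\), we conclude that \(X=S\oplus I\).
\end{proof}

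\section{Proofs for the Compression Theorem}
\label{app:theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(B).} In the coordinates of Lemma~\ref{lem:normal}, this is
Lemma~\ref{lem:key} together with \(\log(S\oplus I)=(\log S)\oplus0\).

\smallskip
\emph{(A).} Part (B) with reference \(P\) and target \(A^\top QA\) gives the
inequality, because \(Q\) lies in that fiber. Thus \(\pi_A\) maps
\(\ball(P_0,r)\) into \(\ball(R_0,r)\). By (B), every \(R\) in the second ball
has the preimage \(\Psi_{P_0,A}(R)\) in the first.

\smallskip
\emph{(C).} In normal form, the image of \(\Psi_{P_0,A}\) is the closed
connected submanifold \(L=\{S\oplus I:S\in\SPD^m\}\) of \(\SPD^d\). For
\(h\in\Sym^m\) and \(K\in\Sym^d\),
\begin{equation}
  \langle h\oplus0,K\rangle_{S\oplus I}
  =\tr\bigl((S^{-1}hS^{-1}\oplus0)K\bigr)
  =\langle h,K_{11}\rangle_S.
  \label{eq:adjoint}
\end{equation}
Taking \(K=h\oplus0\) shows that the embedding is isometric, so \(L\) is
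complete. It is totally geodesic and preserves distances because
\((S\oplus I)\#_t(T\oplus I)=(S\#_tT)\oplus I\).

By \eqref{eq:adjoint}, \(K\) is orthogonal to \(L\) exactly when
\(K_{11}=0\), that is, when \(K\in\ker D\pi_A\). Hence at every point of
\(L\) the horizontal space is the tangent space \(\{h\oplus0\}\). On this
space \(D\pi_A\) is the isometry \(h\oplus0\mapsto h\), with inverse
\(D\Psi_{P_0,A}\). Since \(P_0\in L\) was arbitrary, \(\pi_A\) is a surjective
Riemannian submersion, \eqref{eq:lift} holds everywhere, and \(\Hcal\) has an
integral manifold through every point.

The integral manifold \(L\) is open and closed in the maximal leaf containing
it, so it equals that leaf. Therefore \(\pi_A\) is split-Hadamard. A
horizontal curve from \(P_0\) stays in the leaf \(L\), where \(\pi_A\) has
inverse \(\Psi_{P_0,A}\). So a geodesic \(\gamma\) from \(R_0\) has
\(\Psi_{P_0,A}\circ\gamma\) as its only horizontal lift from \(P_0\).

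\smallskip
\emph{(D).} Take the normal form with reference \(P_\star\). Then
\(P_\star=I\) and the fiber is \(\{X_{11}=I_m\}\). Since \(m<d\), the fiber
contains \(E_s=I_{d-1}\oplus e^s\) for all \(s\in\R\), and
\(\dai(I,E_s)=|s|\). Thus its diameter is infinite, and the supremum in (D)
equals \(B\) at \(Q=I\).

Suppose the supremum is at most \(B\) at some \(Q\). Part (A) for the
one-column channel \(e_d\) gives
\[
  |\log Q_{dd}\mp B|\le\dai(Q,E_{\pm B})\le B,
\]
so \(Q_{dd}=1\). By (B) for this channel with reference \(E_B\), the set
\(\{X_{dd}=1\}\) has exactly one point within distance \(B\) of \(E_B\). Both
\(Q\) and \(I\) are such points, so \(Q=I\).

\smallskip
\emph{(E).} Fix \((P_0,A)\) and \(R\). On \(\Fcal_A(R)\) the term
\(\varphi\) is constant. By (B) and monotonicity of \(\rho\), the left
objective attains its minimum over this fiber at \(\Psi_{P_0,A}(R)\), where it
equals the right objective. Taking the infimum over \((P_0,A,R)\) proves the
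identity and the lifting of minimizers. Every other point \(P\) of the fiber
is strictly farther from \(P_0\). If its objective value is finite and
\(\rho\) is strictly increasing where finite, then \(\Psi_{P_0,A}(R)\) has a
strictly smaller value, so \(P\) is not a minimizer.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spectral}]
In normal form, \(X=G^\top PG\) is similar to \(GG^\top P=P_0^{-1}P\), so the
loss is \(\tr f(X)\). Its sublevel sets are compact because \(f\) is bounded
below and tends to \(+\infty\) at both ends. A minimizer on the fiber
therefore exists, and it is stationary. At any stationary point, the
variations used for Lemma~\ref{lem:key} give \(f'(X)e_j=0\) for \(j>m\).
Since \(\ker f'(X)=\ker(X-I)\), that point is \(S\oplus I\).
\end{proof}

\end{document}
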